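# Fundamental Limits of Key Reuse in Hierarchical Secure Aggregation under Rate-Limited Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA), $K$ users send masked inputs of $L$ symbols through relays to a server that must learn only their sum. Zhang, Li, Wan, Sun, Ji and Caire showed that a user cyclically associated with $B<K$ relays needs only $L/B$ key symbols, because one key can serve all of its links if the relays do not communicate. We determine how much of this saving remains when they all do.

In our model, the server and $T$ captured relays publish their observations, and every other relay may contribute $cL$ symbols to an arbitrary interactive discussion. Users do not collude. No participant may learn more than the sum, up to a statistical distance that vanishes as $L\to\infty$. Put $t=T+1$. For the cyclic network with the optimal rate $1/B$ on each relay-to-server link, the optimal individual and source key rates are
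$$\min\{1,\;t/B+(B-t)^+c\}\qquad\text{and}\qquad t-1+(K-t)\min\{1,\;1/B+c\}.$$
An explicit scheme attains both. We prove the corresponding exact result for every regular association that satisfies a partition-connectivity condition. No association allows an individual key rate below $2\sqrt{tc}-tc$.

For arbitrary associations, our inner and outer bounds agree in the communication and source key rates. Their gaps in the individual key rates add up to at most the total relay-to-server rate. Linear schemes and perfectly secure schemes lose the entire saving once each relay may send one symbol.

## I. Introduction

### A. Information-Theoretic Secure Aggregation

Secure aggregation lets a federated learning server add up its users' model updates without seeing any one of them [2]. Unconditional security requires secret keys, whose distribution is a major cost. In a star network, Zhao and Sun [3] showed that each user needs one key symbol per input symbol. The source key, from which all individual keys are derived, needs $K-1$.

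### B. Key Reuse in Hierarchical Networks

A layer of relays can reduce these costs. With one relay per user, the source key can shrink, but each individual key remains as long as the input [4]. Zhang et al. [1] connected each user to $B\le K-1$ consecutive relays on a ring. They obtained the optimal individual key rate $1/B$ and source key rate $\max\{1,K/B-1\}$. Each user applies the same short pad on all $B$ links, and no relay sees that pad twice.

The assumption that relays never communicate is essential to their scheme. One symbol passed between two neighboring relays reveals a linear function of a user's input. Yet relays are networked machines, and all of them communicate with the server.

The usual way to model collusion is to let a few relays share everything and keep the others silent. That model allows no key reuse once all relays of a user take part, however little they exchange. We therefore ask: *does key reuse require silent relays, or only relays with limited bandwidth?* We show that limited bandwidth suffices, and we find its price.

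### C. Summary of Contributions

All results concern a fixed network with non-colluding users. Unless perfect security is stated, security means vanishing statistical distance for worst-case inputs.

- We determine the optimal key rates at optimal per-link communication for all regular, well-connected associations, which include the cyclic ones (Theorem 1). For $c=0$ we obtain the entire rate region with perfect security. This settles threshold collusion between relays and the server in cyclic networks, a direction proposed in [1].
- For cyclic networks, we find the least individual key rate at every relay-to-server rate of the form $1/b$, and with unrestricted communication (Corollary 1). For $c>0$, the $1/B$ law of [1] gives way to a square-root law.
- For every association, we determine the region of communication and source key rates, and we determine the individual key rates up to an explicit additive term (Theorem 2).
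- We prove that if each relay may send a symbol, any saving requires both a nonlinear scheme and a nonzero security error (Proposition 1).

### D. Related Work

Xu, Han, Wan and Ge [5] study regular associations with a trusted server, where some relays and users pool their observations. For $t$ colluding relays they prove $R_Z\ge\min\{1,t/B\}$ at optimal communication. They give matching schemes for $t=1$ on cyclic networks. Egger et al. [6] study communication cost under collusion that involves the server. Recent work on single association covers dropouts [7] and groupwise keys [8]. In these models, a node outside the coalition gives it no help.

Bounded leakage from every party is studied in leakage-resilient secret sharing [9], [10], including leakage by interactive protocols [11]. Nielsen and Simkin [15] prove lower bounds on share size and randomness in that setting. From [12]–[14] we take the idea of protecting shares with extractors. In particular, Chandran, Kanukurthi, Obbattu and Sekar [13], [14] use random extractor preimages, and combine linear extractors with Shamir sharing. Those constructions enlarge the shares. Here the messages cannot grow, the users encode separately, and two key sizes must be optimal together.

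The following tools are also borrowed:

- The input code is in essence that of Ye and Abbe [19].
- The extractor is Trevisan's [17], with the analysis of [18].
- For non-cyclic associations we use a rank theorem from list decoding [20], [21].
- The sampling in Section V-D is the standard probabilistic construction of a pseudorandom generator.
- The converse uses a partition into nearly uniform pieces, in the spirit of [22].
- The attack in Section VII is related to the weakness of linear sharing observed in [16], [9].

*Paper Organization.* Sections II–IV give the model, the results and an example. Section V gives the schemes and Section VI the converse. Section VII treats linear and perfectly secure schemes, and Section VIII concludes.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Entropies and logarithms are to base $q$. Distance between distributions means total variation distance. Implied constants may depend on the network, the fixed fields and $c$, but not on $L$.

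## II. Problem Description

There are $K\ge2$ users, $N$ relays and a server. User $k$ is associated with a nonempty set $\mathcal B_k\subseteq[N]$ of relays. Relay $i$ serves the nonempty set $\mathcal U_i=\{k:i\in\mathcal B_k\}$.

The association is *$(B,M)$-regular* if $|\mathcal B_k|=B$ and $|\mathcal U_i|=M$ for all $k,i$. In that case $KB=NM$. The *cyclic* association has $N=K$ and $\mathcal B_k=\{k,\dots,k+B-1\}$ modulo $K$.

User $k$ holds an input $W_k\in\mathbb F_q^L$. Independently of the inputs, a dealer draws a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols. It gives User $k$ a function $Z_k$ of the source key, with $L_{Z,k}$ symbols. As in [1], all randomness used by the scheme is counted in these keys.

User $k$ sends each Relay $i\in\mathcal B_k$ a function $X_{k,i}$ of $(W_k,Z_k)$, with $L_{X,k,i}$ symbols. For other $i$ the message is empty. Relay $i$ sends the server a function $Y_i$ of $X_i=(X_{k,i})_k$, with $L_{Y,i}$ symbols. The sum $\sum_kW_k$ must be a function of $Y=(Y_i)_i$.

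*Security model.* Fix an integer $0\le T\le N-1$ and a real $c\ge0$, and put
$$t=T+1,\qquad \ell=\lfloor cL\rfloor.$$
A *conference* chooses a set $\mathcal T$ of $T$ captured relays and writes $Y$ and $(X_i)_{i\in\mathcal T}$ on a public board. At each subsequent step, the board determines whether to stop and, if not, which Relay $i\notin\mathcal T$ speaks. That relay appends one symbol, which is an arbitrary function of $X_i$ and the board. The rules are defined for all message values, and no relay ever appends more than $\ell$ symbols.

Let $\Pi$ be the final board. Relay $o$ ends with the view $(\Pi,X_o)$, which includes the server's view. A scheme has *security error* at most $\varepsilon$ if
$$d_{\rm TV}\big(P_{\Pi,X_o\mid W=w},\;P_{\Pi,X_o\mid W=w'}\big)\le\varepsilon \tag{1}$$
for every conference, every relay $o$, and all input tuples $w,w'$ with the same sum. Randomized conferences are covered by fixing their coins. For $c=0$, condition (1) is security against the server colluding with any $t$ relays.

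*Performance metrics.* Rates $(R_{X,k,i},R_{Y,i},R_{Z,k},R_{Z_\Sigma})$ are *achievable* if there is a sequence of schemes with $L\to\infty$ and $\varepsilon\to0$ whose lengths, divided by $L$, have upper limits at most these rates. The tuple $(R_X,R_Y,R_Z,R_{Z_\Sigma})$ refers to the constraints
$$\sum_iR_{X,k,i}\le R_X,\qquad R_{Y,i}\le R_Y,\qquad R_{Z,k}\le R_Z\qquad\text{for all }k,i.$$
Thus $R_Y$ bounds every relay-to-server link, whereas [1] bounds their average.

**Remark 1.** Our schemes have $\varepsilon\le\exp(-\Omega(L^{1/4}))$ and views of $O(L)$ symbols. By continuity of entropy, $I(W;\Pi,X_o\mid\sum_kW_k)\to0$ for every input distribution.

## III. Main Result

For a partition $\mathcal P$ of the users, let $n_i(\mathcal P)$ be the number of parts that meet $\mathcal U_i$. An association with $B$ relays per user is *well connected* if
$$\sum_{i\ne o}\big(n_i(\mathcal P)-1\big)\ge(B-1)(|\mathcal P|-1)\quad\text{for all }\mathcal P\text{ and all }o\in[N]. \tag{2}$$
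Appendix A verifies (2) for cyclic associations and for all shift-invariant associations on a ring of prime length. It also shows that adding users preserves (2).

For a positive integer $b$, define
$$\rho(b)=1-(b-t)^+(1/b-c)^+=\min\{1,\;t/b+(b-t)^+c\}.$$

**Theorem 1.** *For a $(B,M)$-regular, well-connected association, the tuple $(1,1/B,R_Z,R_{Z_\Sigma})$ is achievable if and only if*
$$R_Z\ge\rho(B),\qquad R_{Z_\Sigma}\ge\frac{tM}{B}+(N-t)\min\Big\{\frac MB,\;\frac1B+c\Big\}-1. \tag{3}$$
*For $c=0$, the entire rate region is given by $R_X\ge1$, $R_Y\ge1/B$ and (3), and it is achieved with $\varepsilon=0$.*

For a fixed network, the scheme runs in time polynomial in $L$. If $B<N$, it also satisfies the perfect relay and server security constraints of [1] when no conference takes place.

**Corollary 1.** *For the cyclic association and each $b\in[B]$, the least individual key rate with $R_Y\le1/b$ is*
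$$\min_{b\le a\le B}\rho(a).$$
*The case $b=1$ is also the optimum with unrestricted communication. For every association and all communication rates, each user needs $R_{Z,k}\ge2\sqrt{tc}-tc$.*

For an arbitrary association, an *allocation* is an array $x_{k,i}\ge0$ that vanishes for $i\notin\mathcal B_k$ and satisfies $\sum_ix_{k,i}=1$ for each $k$. Put $y_i=\max_kx_{k,i}$ and $s_i=\sum_kx_{k,i}$, and define
$$g_k(x)=\max_{|\mathcal S|=t}\Big[\sum_{i\in\mathcal S}x_{k,i}+\sum_{i\notin\mathcal S}\min\{x_{k,i},c\}\Big],$$
$$f(x)=\max_{|\mathcal S|=t}\Big[\sum_{i\in\mathcal S}s_i+\sum_{i\notin\mathcal S}\min\{s_i,y_i+c\}\Big]-1,$$
where $\mathcal S\subseteq[N]$. Divide each $y_i$ equally among the users with $x_{k,i}=y_i$, and let $e_k(x)$ be User $k$'s total share. Then $\sum_ke_k(x)=\sum_iy_i$.

**Theorem 2.** *Consider any association.*

*(a) For any achievable rates there is an allocation $x$ such that, for all $k,i$,*
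$$R_{X,k,i}\ge x_{k,i},\qquad R_{Y,i}\ge y_i,\qquad R_{Z,k}\ge g_k(x),\qquad R_{Z_\Sigma}\ge f(x).$$

*(b) For every allocation $x$, the rates $\big(x_{k,i},\;y_i,\;g_k(x)+e_k(x),\;f(x)\big)$ are achievable.*

These results have the following implications.

1. *Price of collusion.* In the cyclic network with $T=0$ and $c\le1/B$, the optimal key rates at optimal communication are $1/B+(B-1)c$ and $(K-1)(1/B+c)$. The individual key rate of [1] is recovered as $c\to0$. The limiting source key rate exceeds that of [1] by less than one, although here the relays also hear $Y$.

2. *Best association number.* For $0<c<1/t$, the individual key is smallest near $B=\sqrt{t/c}$. Further relays reduce $R_Y$ but enlarge the key. For $T=0$ and $c=0.01$, the choices $B=2,10,50,100$ give $R_Z=0.51,\ 0.19,\ 0.51,\ 1$.

3. *Arbitrary topology.* Theorem 2 gives the exact region of link rates and source key rate for every association. For a regular association, the uniform allocation has $e_k=1/M$. Hence (3) is tight up to an additive $1/M$ in $R_Z$ even without condition (2).

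## IV. Example

Take the cyclic network with $K=3$, $B=2$, $T=0$ and $q=3$. Write $W_k=(W_k^{(0)},W_k^{(1)})$, with halves in $\mathbb F_3^n$. Let $U$ be uniform on $\mathbb F_3^n$ and put $(u_1,u_2,u_3)=(U,-U,0)$. Using further pads $v_1,v_2,v_3\in\mathbb F_3^n$, User $k$ sends
$$X_{k,k}=(k+1)W_k^{(0)}-W_k^{(1)}-(u_k+v_k),$$
$$X_{k,k+1}=W_k^{(1)}-kW_k^{(0)}+(u_k+v_{k+1}).$$

**Input sum recovery.** Relay $i$ adds its two messages. The pad $v_i$ cancels, and the mask $-U$ remains. The two halves of the input sum are $\sum_iY_i$ and $\sum_i iY_i$.

**Choice of pads.** Equal uniform pads give key rates $(1/2,1)$. However, $X_{1,1}+X_{1,2}=W_1^{(0)}$ in that case, so one symbol from Relay 2 breaks security. Independent pads are secure against every conference, but give key rates $(1,2)$.

For $0<c<1/2$, the dealer draws a secret seed $\sigma$ of $o(L)$ symbols. The seed selects a linear map $\Phi_\sigma$ whose kernel has dimension $cL+o(L)$. The pads are then drawn uniformly subject to
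$$\Phi_\sigma v_1=\Phi_\sigma v_2=\Phi_\sigma v_3.$$
User $k$ stores $\sigma$, $u_k+v_k$, and $v_{k+1}-v_k\in\ker\Phi_\sigma$. The key rates are $(1/2+c,\;1+2c)$, as in (3). Decoding does not use the seed. We show next that, for suitable maps, a conference cannot distinguish these pads from independent ones.

## V. General Scheme

Sections V-A to V-C prove achievability in Theorem 1. Section V-D proves Theorem 2(b).

### A. Coefficient and Extractor Design

Let $\mathbb F$ be an extension of $\mathbb F_q$ of size $Q$, and let $\theta_1,\dots,\theta_N\in\mathbb F$ be distinct. The *moments* of a vector $\eta$ indexed by relays are $\mu_b(\eta)=\sum_i\theta_i^b\eta_i$. The space
$$\mathcal Y_0=\{\eta\in\mathbb F^N:\mu_0(\eta)=\dots=\mu_{B-1}(\eta)=0\}$$
has dimension $N-B$. For $i\in\mathcal B_k$ and $u\in\mathbb F^K$, put
$$\lambda_{k,i}=\prod_{j\in\mathcal B_k\setminus\{i\}}(\theta_i-\theta_j)^{-1},\qquad A_iu=(\lambda_{k,i}u_k)_{k\in\mathcal U_i},\qquad(\Lambda u)_i=\sum_{k\in\mathcal U_i}\lambda_{k,i}u_k.$$

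**Lemma 1.** *For a regular, well-connected association, $\mathbb F$ and the $\theta_i$ can be chosen so that there are subspaces $D\subseteq\mathbb F^K$ and $C\subseteq\ker\Lambda$ with the following properties.*

*(i) $\Lambda$ maps $D$ bijectively onto $\mathcal Y_0$.*

*(ii) Each $A_i$ maps $C$ bijectively onto the zero-sum vectors in $\mathbb F^{\mathcal U_i}$.*

*For the cyclic association, any distinct points work, with $C=\ker\Lambda$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Fix $\mathbb F$ and $r\ge1$. For large $n$ there is $\Delta=O(n^{3/4})$ with the following property. For each integer $d\ge\Delta$, put $m=(rn-d)^+$ and $m_1=(n-d)^+$. There are surjective linear maps*
$$\Phi_\sigma:(\mathbb F^n)^r\to\mathbb F^m,\qquad E_\sigma:\mathbb F^n\to\mathbb F^{m_1},$$
*computable in polynomial time from a seed $\sigma$ of $O(n^{3/4})$ symbols, such that:*

*(i) The coordinates of $\Phi_\sigma(v^{(1)},\dots,v^{(r)})$ include $E_\sigma v^{(1)},\dots,E_\sigma v^{(r)}$.*

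*(ii) If $V$ is uniform on a set of density at least $Q^{\Delta-d}$ and $\sigma$ is independent and uniform, then $(\sigma,\Phi_\sigma V)$ is within $\delta=\exp(-\Omega(n^{1/4}))$ of uniform.*

*Proof.* See Appendix B. ∎

The length of $\Phi_\sigma$ will determine the source key rate, and the length of $E_\sigma$ the individual key rate. Property (i) lets us optimize both at once.

### B. Key and Message Design

Write each input as $B$ blocks $W_k^{(0)},\dots,W_k^{(B-1)}\in\mathbb F^n$, so that $q^L=Q^{Bn}$. The linear maps of Lemma 1 act on blocks coordinatewise.

Put $r=M-1=\dim C$. A basis of $C$ identifies $\mathcal C=C\otimes\mathbb F^n$ with $(\mathbb F^n)^r$. For $v\in\mathcal C$, each user coordinate $v_k\in\mathbb F^n$ is a fixed linear combination of these $r$ blocks. Apply Lemma 2 with
$$d=\lceil cBn+\sqrt n+\Delta\rceil.$$
If $c=0$, use instead $d=0$, identity maps and no seed. Do the same if $M=1$. In that case (2) forces $B=1$, and $\mathcal C=\{0\}$.

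The dealer draws the following.

1. A uniform seed $\sigma$.
2. An independent uniform $u\in D\otimes\mathbb F^n$.
3. An independent uniform polynomial $P$ of degree less than $t$, with coefficients in $\mathbb F^m$.
4. Independently for each relay $i$, a uniform $v_i\in\mathcal C$ subject to $\Phi_\sigma v_i=P(\theta_i)$.

User $k$ receives $\sigma$ and the blocks $(u_k+v_{i,k})_{i\in\mathcal B_k}$. It solves the Vandermonde system
$$\sum_{i\in\mathcal B_k}\theta_i^b\,a_{k,i}=W_k^{(b)},\qquad0\le b<B.$$
The messages are
$$X_{k,i}=a_{k,i}+\lambda_{k,i}(u_k+v_{i,k}),\qquad Y_i=\sum_{k\in\mathcal U_i}X_{k,i}.$$
Thus each relay sees its own version $u+v_i$ of the key vector.

**Input sum recovery.** Since $\Lambda v_i=0$, we have
$$Y_i=\sum_{k\in\mathcal U_i}a_{k,i}+(\Lambda u)_i. \tag{4}$$
As $\Lambda u\in\mathcal Y_0\otimes\mathbb F^n$, it follows that $\mu_b(Y)=\sum_kW_k^{(b)}$ for $b<B$. The communication rates are $R_X=1$ and $R_Y=1/B$.

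**Individual key rate.** By Lemma 2(i), $E_\sigma v_{i,k}$ is a linear function of $P(\theta_i)$, and this function does not depend on $i$. Therefore the blocks $E_\sigma(u_k+v_{i,k})$, $i\in\mathcal B_k$, are evaluations of one polynomial of degree less than $t$.

Since $E_\sigma$ is surjective, the user's $B$ blocks lie in a subspace, determined by $\sigma$, of dimension
$$Bn-(B-t)^+(n-d)^+.$$
The user stores only the seed and the coordinates in this subspace. Dividing by $Bn$ gives $\rho(B)$ in the limit.

**Source key rate.** Apart from the seed, the dealer uses
$$(N-B)n+tm+N(rn-m)=(N-B)n+trn+(N-t)\min\{rn,d\}$$
symbols of $\mathbb F$. Dividing by $Bn$ gives the second expression in (3) in the limit.

### C. Proof of Security

Let the *ideal scheme* be the same scheme with $v_1,\dots,v_N$ independent and uniform on $\mathcal C$, and independent of $(\sigma,u)$.

By (4) and Lemma 1(i), $Y$ is uniform among the vectors whose first $B$ moments give the input sum. By Lemma 1(ii), in the ideal scheme the $X_i$ are independent given $u$, and each is uniform subject to $\sum_kX_{k,i}=Y_i$. The joint law of all ideal messages therefore depends only on the input sum.

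In the actual scheme, any $t$ of the $v_i$ are independent and uniform given $(\sigma,u)$. So $Y$ together with any $t$ of the $X_i$ has exactly the ideal law. This proves perfect security for $c=0$. If $M=1$, the two schemes coincide. If $B<N$, every coordinate projection of $\mathcal Y_0$ is onto, so each $X_i$ alone is uniform for every input. This gives the relay security of [1].

It remains to compare the two schemes under a conference when $c>0$ and $M\ge2$. Fix the inputs, the conference and the observer $o$. We may assume $o\notin\mathcal T$, since a captured relay's view is on the board.

Condition on $u$ and $(v_i)_{i\in\mathcal T}$. These variables have the same law in both schemes and are independent of $\sigma$. The initial board is now fixed, and $X_i$ is a function of $v_i$. Put $\mathcal I=[N]\setminus\mathcal T$.

Each symbol written depends only on the board and one $v_i$. Hence the tuples $(v_i)_{i\in\mathcal I}$ that produce a final board $\tau$ form a product set $\prod_{i\in\mathcal I}\mathcal A_i(\tau)$. Call $\tau$ *good* if every $\mathcal A_i(\tau)$ has density at least $Q^{\Delta-d}$.

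*Step 1: the ideal board is usually good.* Fix all pads except $v_i$. As $v_i$ varies, at most $q^\ell\le Q^{cBn}$ boards occur, because the board is determined by what Relay $i$ writes. Each such board has conditional probability equal to the density of $\mathcal A_i(\tau)$. Consequently,
$$\Pr_{\rm ideal}[\Pi\text{ is not good}]\le NQ^{cBn+\Delta-d}\le NQ^{-\sqrt n}. \tag{5}$$

*Step 2: the likelihood ratio.* In the actual scheme, $v_o$ is still uniform given $\sigma$. The value $\Phi_\sigma v_o$ and the $t-1$ captured values determine $P$. Lagrange interpolation gives
$$P(\theta_i)=\gamma_i\Phi_\sigma v_o+\zeta_i(\sigma),\qquad\gamma_i=\prod_{j\in\mathcal T}\frac{\theta_i-\theta_j}{\theta_o-\theta_j}\ne0\qquad(i\in\mathcal I),$$
where $\zeta_i(\sigma)$ depends only on the seed and the fixed captured pads. Given $(\sigma,v_o)$, the remaining pads are independent and uniform on the corresponding fibers of $\Phi_\sigma$. Define
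$$\psi_i(\tau,\sigma,z)=Q^m\,\frac{|\mathcal A_i(\tau)\cap\Phi_\sigma^{-1}(z)|}{|\mathcal A_i(\tau)|}.$$
The ratio of the actual to the ideal probability of $(\sigma,v_o,\tau)$ is then
$$\Psi(\tau,\sigma,\Phi_\sigma v_o),\qquad\text{where}\quad\Psi(\tau,\sigma,z)=\prod_{i\in\mathcal I\setminus\{o\}}\psi_i\big(\tau,\sigma,\gamma_iz+\zeta_i(\sigma)\big).$$
The distance between the two laws is $\mathbb E_{\rm ideal}(1-\Psi)^+$.

*Step 3: extraction.* Fix a good $\tau$. If $(\sigma,z)$ is uniform, then so is $(\sigma,\gamma_iz+\zeta_i(\sigma))$. Lemma 2(ii) applied to $\mathcal A_i(\tau)$ then gives $\mathbb E(1-\psi_i)^+\le\delta$. Since
$$\Big(1-\prod_i\psi_i\Big)^+\le\sum_i(1-\psi_i)^+,$$
the mean of $(1-\Psi)^+$ under uniform $(\sigma,z)$ is at most $(N-1)\delta$.

In the ideal scheme given $\tau$, the pad $v_o$ is uniform on $\mathcal A_o(\tau)$ and independent of $\sigma$. By Lemma 2(ii) again, $(\sigma,\Phi_\sigma v_o)$ is within $\delta$ of uniform. As $0\le(1-\Psi)^+\le1$, its ideal mean given $\tau$ is at most $N\delta$.

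Together with (5), this shows that the actual and ideal views are within $N(\delta+Q^{-\sqrt n})$. The ideal view depends only on the sum, so (1) holds with twice this error. ∎

### D. Scheme for Arbitrary Association

Let $\Omega$ be a set of tuples $\omega=(\omega_1,\dots,\omega_N)$ with a public function $Y(\omega)$, all strings having length $O(L)$. A *test* is a Boolean function on $\Omega$ obtained by running a conference with relay observations $\omega_i$ and applying a Boolean function to some $(\Pi,\omega_o)$.

**Lemma 3.** *Suppose that $Y$ takes at most $q^{b_0}$ values on $\Omega$ and that, given $Y$, each $\omega_i$ takes at most $q^{b_i}$ values. Put*
$$b=b_0+\max_{|\mathcal S|=t}\Big[\sum_{i\in\mathcal S}b_i+\sum_{i\notin\mathcal S}\min\{b_i,\ell\}\Big].$$
*Then there are at most $\exp(O(L^2)q^b)$ tests.*

*Proof.* Fix a conference and a relay $j\notin\mathcal T$. Given $Y$, the captured observations and $\omega_j$, the final board is determined by specifying, for each other relay, either its observation or the symbols it writes. Hence at most $q^b$ pairs $(\Pi,\omega_j)$ occur, and at most $(N\ell+1)q^b$ pairs with a partial board occur.

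List these pairs for every $j$, together with the next speaker or the instruction to stop, the symbol written, and the final decision. This list has $O(L^2)q^b$ symbols. Together with $\mathcal T$ and $o$, it determines the test. ∎

We use the lemma through the following *sampling step*. Consider at most $\exp(O(L^2)q^b)$ Boolean functions of a random variable. For large $L$, some list of $q^{\lceil b+3\sqrt L\rceil}$ values in its support approximates all of their means within $q^{-\sqrt L}$. Indeed, by Hoeffding's inequality, independent samples fail with probability at most
$$2\exp\big(O(L^2)q^b-2q^{b+\sqrt L}\big)<1.$$

**Proof of Theorem 2(b).** For large $n$, take an extension field $\mathbb F$ with at least $Nn$ elements, and regard the inputs as elements of $\mathbb F^n$. Give Relay $i$ a list of $\lceil y_in\rceil$ *positions*. Label all positions by distinct elements of $\mathbb F$, and define moments using these labels.

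User $k$ uses the first $\lceil x_{k,i}n\rceil$ positions of Relay $i$, which gives it at least $n$ positions in total. On them it places a vector whose first $n$ moments equal $W_k$, and it adds a mask. Each relay adds its messages position by position.

Assign each position of Relay $i$ an *owner* with $x_{k,i}=y_i$, so that User $k$ owns $e_k(x)n+O(1)$ positions in total. The dealer independently chooses, for each user, a mask $\xi_k=(\xi_{k,i})_i$ on the positions that it uses but does not own. The dealer also chooses a uniform vector $\eta$ on all positions whose first $n$ moments vanish. It sets the owners' masks so that all masks add up to $\eta$.

The moments of $Y$ then give the input sum $S$. If the $\xi_k$ are uniform, the messages are uniform on the set $\Omega_S$ of all message tuples that decode to $S$.

*Individual keys.* Apply Lemma 3 to the set of values of $\xi_k$, with a constant public function. This gives $b=g_k(x)L+o(L)$. Replace the uniform $\xi_k$ by a uniform entry of the list from the sampling step, one user at a time.

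When the inputs, $\eta$ and all $\xi_{k'}$ with $k'\ne k$ are fixed, $Y$ is constant and $X_i$ depends only on $\xi_{k,i}$. A test on the messages is therefore a test on $\xi_k$. Each replacement changes its mean by at most $q^{-\sqrt L}$. User $k$ now stores a list index and its owned masks, at rate $g_k(x)+e_k(x)+o(1)$.

*Source key.* Apply Lemma 3 to $\Omega_S$, with
$$b_0=\Big(\sum_iy_i-1\Big)L+o(L),\qquad b_i=(s_i-y_i)L+o(L).$$
This gives $b=f(x)L+o(L)$. Each pair of an input tuple and a test defines a Boolean function of the dealer's choices, and there are only $q^{KL}$ input tuples. Apply the sampling step to these functions, and let the source key be a uniform index into the resulting list.

Decoding and the individual key lengths are unchanged. For every input with sum $S$, each test has mean within $(K+1)q^{-\sqrt L}$ of its mean under the uniform law on $\Omega_S$. This proves (1) with vanishing error. ∎

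## VI. Converse: Lower Bounds on Communication and Key Rates

We prove Theorem 2(a). Consider any scheme with $\varepsilon\le1/(4(K+1)2^N)$, and let $W$ be uniform. For $\mathcal J\subseteq[N]$, write
$$X_{k,\mathcal J}=(X_{k,i})_{i\in\mathcal J},\qquad X_{\mathcal J}=(X_i)_{i\in\mathcal J},$$
and put
$$F_{0,\mathcal J}=(Y,X_{\mathcal J}),\qquad F_{k,\mathcal J}=X_{k,\mathcal J}\quad(k\in[K]).$$
Also put $\kappa_0=L+L_{Z_\Sigma}$ and $\kappa_k=L_{Z,k}$.

### A. From Security to Entropy Inequalities

**Lemma 4.** *There are a source key value $z$ and a set $\mathcal A$ of $q^{KL-O(\log L)}$ input tuples with the following property. If $Z_\Sigma=z$ and $W$ is uniform on $\mathcal A$, then for every $0\le k\le K$ and every $\mathcal S$ of size $t$,*
$$\kappa_k\ge\min_{\mathcal J\supseteq\mathcal S}\big[H(F_{k,\mathcal J})+(N-|\mathcal J|)\ell\big]-O(\log L). \tag{6}$$

*Proof.* Let $h=(h_{k,i})_{0\le k\le K,\,i\in[N]}$ be independent uniformly random functions with range $\mathbb F_q^\ell$. Define
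$$V_{0,\mathcal S}=\big(F_{0,\mathcal S},(h_{0,i}(X_i))_{i\notin\mathcal S}\big),\qquad V_{k,\mathcal S}=\big(F_{k,\mathcal S},(h_{k,i}(X_{k,i}))_{i\notin\mathcal S}\big).$$
For fixed $h$, each of these is available to one member of $\mathcal S$ in a conference that captures the other members.

For each $h$ there is a set $\mathcal G_{k,\mathcal S}(h)$ of size at most $q^{\kappa_k}$ that contains $V_{k,\mathcal S}$ with probability at least $1-\varepsilon$:

- For $k=0$, choose one input tuple for each sum, and collect the values attained on these tuples under all source keys.
- For $k\ge1$, collect the values attained with $W_k=0$. Since $K\ge2$, every sum occurs with $W_k=0$.

In both cases the claim follows from (1). By the choice of $\varepsilon$, all these containments hold together with probability at least $3/4$.

Define the *type* of $(w,z)$ as the list, over all $F=F_{k,\mathcal J}$, of the integers
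$$\big\lfloor-\log\Pr_W[F(W,z)=F(w,z)]\big\rfloor\in\{0,\dots,KL\}.$$
There are at most $\nu=(KL+1)^{(K+1)2^N}$ types. A *cell* consists of a value $z$ and the input tuples of one type under $z$. Cells with fewer than $q^{KL}/(2\nu)$ input tuples have total probability at most $1/2$. Hence some cell $(z,\mathcal A)$ with $|\mathcal A|\ge q^{KL}/(2\nu)$ satisfies all the containments with conditional probability at least $1/2$. Condition on this cell. The functions $h$ remain independent of $W$.

Suppose $F$ has type entry $a$. On $\mathcal A$ it takes at most $q^{a+1}$ values, each with probability at most $2\nu q^{-a}$. Its collision probability is therefore at most $2\nu q^{1-H(F)}$.

Now draw two independent input tuples from $\mathcal A$. Let $\mathcal J$ be the set of $i$ at which their messages agree, meaning $X_i$ if $k=0$ and $X_{k,i}$ otherwise. A collision of $V_{k,\mathcal S}$ requires $\mathcal J\supseteq\mathcal S$, a collision of $F_{k,\mathcal J}$, and $N-|\mathcal J|$ independent hash collisions. By Cauchy–Schwarz,
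$$\frac14\le q^{\kappa_k}\Pr[V_{k,\mathcal S}\text{ collides}]\le q^{\kappa_k}\sum_{\mathcal J\supseteq\mathcal S}2\nu\,q^{1-H(F_{k,\mathcal J})-(N-|\mathcal J|)\ell}.$$
Taking logarithms gives (6). ∎

### B. Extracting One Allocation

All entropies in this subsection refer to the distribution in Lemma 4. Let $W_{-k}$ denote the inputs other than $W_k$. Since $H(W)\ge KL-O(\log L)$, we have $H(W_k\mid W_{-k})=L-O(\log L)$. Define
$$\alpha_{k,i}=H(Y_i\mid Y_{<i},W_{-k}).$$
Given $W_{-k}$, the message $Y_i$ is a function of $X_{k,i}$. Also, given $W_{-k}$, the variables $Y$ and $W_k$ determine each other, by decodability. Hence
$$\alpha_{k,i}\le\min\{L_{X,k,i},L_{Y,i}\},\qquad\sum_i\alpha_{k,i}=H(W_k\mid W_{-k})=L-O(\log L). \tag{7}$$

**Lemma 5.** *For every $\mathcal J\subseteq[N]$ and $k\in[K]$,*
$$H(X_{k,\mathcal J})\ge\sum_{i\in\mathcal J}\alpha_{k,i},\qquad H(Y,X_{\mathcal J})\ge\sum_{i\in\mathcal J}\sum_{k'}\alpha_{k',i}+\sum_{i\notin\mathcal J}\max_{k'}\alpha_{k',i}.$$

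*Proof.* The first bound follows from $H(X_{k,\mathcal J})\ge H((Y_i)_{i\in\mathcal J}\mid W_{-k})$ and the chain rule.

For the second, put
$$\beta_{k,i}=H(Y_i\mid Y_{<i},X_{k,\mathcal J},W_{-k})\le\alpha_{k,i}.$$
These terms vanish for $i\in\mathcal J$, so the chain rule gives
$$H(X_{k,\mathcal J}\mid W_{-k})+\sum_{i\notin\mathcal J}\beta_{k,i}=\sum_i\alpha_{k,i}.$$
Let $k(i)$ maximize $\alpha_{k,i}$. Expanding by the chain rule and adding conditioning, we obtain
$$\begin{aligned}
H(Y,X_{\mathcal J})&\ge\sum_kH(X_{k,\mathcal J}\mid W_{-k})+\sum_{i\notin\mathcal J}\beta_{k(i),i}\\
&=\sum_{k,i}\alpha_{k,i}-\sum_{i\notin\mathcal J}\sum_{k\ne k(i)}\beta_{k,i}\\
&\ge\sum_{i\in\mathcal J}\sum_k\alpha_{k,i}+\sum_{i\notin\mathcal J}\alpha_{k(i),i}.\qquad∎
\end{aligned}$$

Along a sequence of schemes that achieves the given rates, pass to a subsequence on which $\alpha_{k,i}/L\to x_{k,i}$ for all $k,i$. By (7), $x$ is an allocation that satisfies the communication bounds.

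Substitute Lemma 5 into (6). The minimization over $\mathcal J$ then separates across the relays outside $\mathcal S$. Dividing by $L$ and maximizing over $\mathcal S$ gives $R_{Z,k}\ge g_k(x)$ and $R_{Z_\Sigma}\ge f(x)$. This proves Theorem 2(a). ∎

### C. Converse for Theorem 1

Every allocation gives $R_X\ge1$ and $R_Y\ge1/B$. If $R_Y=1/B$, then $x_{k,i}=1/B$ on every link. The values of $g_k$ and $f$ at this allocation are those in (3).

Now let $c=0$, and let $x$ be any allocation. The $t$ largest shares of a user sum to at least $\min\{1,t/B\}$. Also, $\sum_is_i=K$ and $s_i/M\le y_i\le s_i$. Averaging over $\mathcal S$ gives
$$f(x)\ge\frac tNK+\Big(1-\frac tN\Big)\frac KM-1=\frac{tM+N-t}{B}-1.$$
Thus (3) holds at all communication rates when $c=0$. ∎

### D. Proof of Corollary 1

For achievability, let each user keep its first $a$ links and apply Theorem 1 to the resulting cyclic association.

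For the converse, sort a user's shares as $1/b\ge p_1\ge\dots\ge p_B$, and let $a$ be the number that exceed $c$. Then
$$1-g_k(x)=\sum_{t<j\le a}(p_j-c).$$
If $a<b$, this is at most $(b-t)^+(1/b-c)^+=1-\rho(b)$. If $a\ge b$, the shares in the sum have average at most $1/a$, so it is at most $1-\rho(a)$.

For $b=1$, the argument uses no communication constraint and no property of the association. Finally, either $\rho(a)=1$ or $\rho(a)=t/a+ac-tc$. Both values are at least $2\sqrt{tc}-tc$. ∎

## VII. Discussion: Impossibility for Linear or Perfectly Secure Schemes

Call a scheme *linear* if $Z_\Sigma$ is uniform and the key maps and user encoders are $\mathbb F_q$-linear. The scheme of Section V-B is linear once its short seed is fixed. Some nonlinearity of this kind, and some security error, are unavoidable.

**Proposition 1.** *Let $\ell\ge1$. For any association, a scheme with $\varepsilon=0$, or a linear scheme with $\varepsilon<1$, has $L_{Z,k}\ge L$ for all $k$ and $L_{Z_\Sigma}\ge(K-1)L$.*

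*Proof.* Every linear functional $\varphi$ of $X=(X_i)_i$ is a sum of functionals of the individual $X_i$. A conference can therefore reveal $\varphi(X)$ with one symbol per relay.

If $\varepsilon=0$, then $\varphi(X)$ has the same law for all zero-sum inputs. In a linear scheme, $\varphi(X)$ is either uniform for every input or deterministic for every input, so $\varepsilon<1$ gives the same conclusion. By Fourier inversion, $X$ itself has the same law for all zero-sum inputs.

For a fixed source key, decodability makes each map $W_k\mapsto(X_{k,i})_i$ injective. The common support of $X$ thus has at least $q^{(K-1)L}$ points, and that of $(X_{k,i})_i$ has at least $q^L$. At the all-zero input, these supports have at most $q^{L_{Z_\Sigma}}$ and $q^{L_{Z,k}}$ points. ∎

In the cyclic network with $T=0$ and $c=1/B^2$, linear schemes therefore need key rates $(1,K-1)$. Theorem 1 achieves rates smaller by a factor of at least $B/2$ in both coordinates.

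## VIII. Conclusion

Under statistical security, key reuse survives collusion among all relays and the server when the relays' bandwidth is small enough. We found its exact cost at optimal communication for regular, well-connected associations. For arbitrary associations, we found the exact communication and source key region and bounded the individual keys up to an explicit additive term.

Three questions remain open:

1. The exact individual key rates for associations not covered by Theorem 1.
2. The full four-rate trade-off for $c>0$.
3. The effect of colluding users. A colluding user would reveal the seed in Section V-B, so this case needs a different construction.

## Appendix A: Connectivity and Proof of Lemma 1

**Examples of (2).** Let $\Gamma(J)$ be the set of relays associated with a set $J$ of users. Suppose the association is $(B,B)$-regular and
$$|\Gamma(J)|\ge\min\{K,|J|+B-1\}\quad\text{for all nonempty }J.$$
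This holds for the cyclic association, since adding $\{0,1\}$ to a nonempty proper subset of $\mathbb Z_K$ enlarges it. For prime $K$, it holds for every shift-invariant association by the Cauchy–Davenport theorem.

The left side of (2) equals
$$\sum_{J\in\mathcal P}|\Gamma(J)|-K-(n_o(\mathcal P)-1).$$
If no part reaches all relays, this is at least $(B-1)|\mathcal P|-(B-1)$. If some part does, it is at least $B(|\mathcal P|-1)-(|\mathcal P|-1)$. Both cases give (2).

Now add a user with $B$ relays. If it forms its own part, the left side of (2) grows by at least $B-1$. Otherwise the left side does not decrease and the right side is unchanged. So (2) is preserved.

**Interpolation identity.** The sum $\sum_{i\in\mathcal B_k}\lambda_{k,i}\eta_i$ is the coefficient of degree $B-1$ in the polynomial that interpolates $\eta$ on $\mathcal B_k$. Therefore
$$\sum_{i\in\mathcal B_k}\lambda_{k,i}\eta_i=0\iff\eta\text{ agrees on }\mathcal B_k\text{ with a polynomial of degree}<B-1. \tag{8}$$

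**Cyclic association.** By (8), the image of $\Lambda$ lies in $\{\mu_0=\dots=\mu_{B-2}=0\}$, so $\dim\ker\Lambda\ge B-1$.

The equations $\Lambda u=0$ form a recurrence in $B$ consecutive entries, with nonzero coefficients. A solution that vanishes on $B-1$ consecutive users is therefore zero. Hence $\dim\ker\Lambda=B-1$, and each $A_i$ is injective on $\ker\Lambda$. This gives (ii). The image of $\Lambda$ is then all of $\{\mu_0=\dots=\mu_{B-2}=0\}$, which contains $\mathcal Y_0$. This gives (i).

**General well-connected association.** We use the following theorem of Brakensiek, Gopi and Makam [20]. It appears in [21] as the full column rank of the reduced intersection matrix of a weakly partition-connected hypergraph.

> Let $K\ge2$ and $a\ge1$. Let $\mathcal E_1,\dots,\mathcal E_s$ be nonempty subsets of $[K]$. Suppose that $\sum_i(n_i-1)\ge a(|\mathcal P|-1)$ for every partition $\mathcal P$ of $[K]$, where $n_i$ counts the parts that meet $\mathcal E_i$. Work over the field $\mathbb F_q(\theta_1,\dots,\theta_s)$ of rational functions. If polynomials $p_1,\dots,p_K$ of degree less than $a$ satisfy $p_k(\theta_i)=p_{k'}(\theta_i)$ for all $i$ and all $k,k'\in\mathcal E_i$, then they are all equal.

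Apply this with $a=B-1$ to $(\mathcal U_i)_{i\ne o}$, for each $o$. Each conclusion says that a certain minor is a nonzero polynomial in the $\theta_i$. Over a large enough field, which we take to have $Q>N(M-1)$, we can choose distinct points at which all $N$ minors are nonzero. For every $o$ we then have the following property, which is trivial if $B=1$.

**(R)** Polynomials $p_1,\dots,p_K$ of degree less than $B-1$ are all equal if $p_k(\theta_i)=p_{k'}(\theta_i)$ whenever $i\ne o$ and $k,k'\in\mathcal U_i$.

If $\eta\in\mathbb F^N$ annihilates the image of $\Lambda$, then (8) and (R) show that $\eta$ is the evaluation of a single polynomial of degree less than $B-1$. It therefore annihilates $\mathcal Y_0$. So the image of $\Lambda$ contains $\mathcal Y_0$, which gives (i).

Next, let $\phi\in\mathbb F^{\mathcal U_o}$ annihilate $A_o(\ker\Lambda)$. Then there is an $\eta$ with $\phi\cdot A_ou=\eta\cdot\Lambda u$ for all $u$. Compare the coefficients of $u_k$ and use (8). This gives polynomials $p_k$ of degree less than $B-1$ with
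$$p_k(\theta_i)=\eta_i\quad(i\in\mathcal B_k\setminus\{o\}),\qquad p_k(\theta_o)=\eta_o-\phi_k\quad(k\in\mathcal U_o).$$
By (R), $\phi$ is constant. Hence each $A_o$ maps $\ker\Lambda$ onto the zero-sum vectors.

Finally, consider a linear map $\mathbb F^{M-1}\to\ker\Lambda$ with indeterminate entries. Its composition with each $A_o$ has a determinant that is a nonzero polynomial of degree $M-1$. Since $Q>N(M-1)$, some choice of entries makes all $N$ determinants nonzero. Its image is the required $C$. ∎

## Appendix B: Proof of Lemma 2

Let $P_g(V\mid\Xi)$ denote the best probability of guessing $V$ from $\Xi$.

**One block.** We first construct, for any $b\le n$, seeded linear maps $G_\sigma:\mathbb F^n\to\mathbb F^b$ and a number $\Delta_n=O(n^{3/4})$ with the following property. If the uniform seed is independent of $(V,\Xi)$ and
$$P_g(V\mid\Xi)\le Q^{-b-\Delta_n}, \tag{9}$$
then $G_\sigma V$ is within $\exp(-\Omega(n^{1/4}))$ of uniform, jointly with $(\sigma,\Xi)$. We give Trevisan's argument [17], [18] in full, because we need linearity over $\mathbb F$.

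Let $h=\lceil n^{1/4}\rceil$, and choose a prime $p\in[\sqrt n,4\sqrt n]$. For large $n$ we have $2h\le p$. Put $\Delta_n=2hpQ+h$.

The seed is an array of symbols indexed by $[2h]\times\mathbb Z_p$. Let $S_1,\dots,S_b$ be the graphs over $[2h]$ of distinct affine functions on $\mathbb Z_p$. Any two share at most one point, and each meets at most $2hp$ others.

Read the seed symbols in $S_j$ as a pair $(\alpha,\beta)$ in the degree-$h$ extension of $\mathbb F$. Define the $j$th output as the trace to $\mathbb F$
$$\operatorname{Tr}\Big(\beta\sum_{a=1}^nV_a\alpha^{a-1}\Big).$$
Two distinct inputs give the same output with probability at most $1/Q+nQ^{-h}$.

Fix $j$ and the seed outside $S_j$. Each earlier output now depends on $V$ and on at most one free seed symbol. Record its value, or its $Q$ possible values, in a table. This table is a function of $V$ with at most $b+2hpQ$ symbols. Given the table and $\Xi$, the guessing probability of $V$ is at most $Q^{-h}$ by (9).

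A distribution on $\mathbb F$ with collision probability $\chi$ is within $\frac12\sqrt{Q\chi-1}$ of uniform. By Jensen's inequality, output $j$ is therefore within
$$\tfrac12\sqrt{(n+1)Q^{1-h}}$$
of uniform, jointly with the seed, the table and $\Xi$. These determine all earlier outputs. Summing over $j$ proves the property.

**Several blocks.** Put $\Delta=\max\{\Delta_n,\Delta_{rn}\}$ and $m_2=m-rm_1\ge0$. With independent seeds, take the above maps $E:\mathbb F^n\to\mathbb F^{m_1}$ and $G:\mathbb F^{rn}\to\mathbb F^{m_2}$. Define
$$\Phi(v)=\big(Ev^{(1)},\dots,Ev^{(r)},Gv\big).$$
Let $V$ be uniform on a set $\mathcal A$ with $|\mathcal A|\ge Q^{rn-d+\Delta}$.

If $m_1>0$, the probability of guessing one block from all the others is at most
$$Q^{(r-1)n}/|\mathcal A|\le Q^{-m_1-\Delta}.$$
Apply the one-block property to each block, with the preceding blocks as side information. This shows that the first $rm_1$ outputs are jointly close to uniform.

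If $m_2>0$, the probability of guessing $V$ from these outputs and the seed of $E$ is at most
$$Q^{rm_1}/|\mathcal A|\le Q^{-m_2-\Delta}.$$
One more application proves (ii), with some error $\delta'=\exp(-\Omega(n^{1/4}))$.

Finally, take $\mathcal A$ to be the whole space. The output of a non-surjective linear map is at distance at least $1/2$ from uniform, so at most a $2\delta'$ fraction of seeds give a non-surjective $\Phi$. For those seeds, use coordinate projections that satisfy (i). Then every $\Phi$, and hence every $E$, is surjective, and (ii) holds with $\delta=3\delta'$. ∎
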